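\documentclass[11pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Constructive learning from label sums:\\ the minimax price of aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression when the labels of $m$ records are disclosed only as sums over disjoint bags of at least $k$ records, and the learner chooses the bags. Starting from the constructive scheme of Lin, Zeng and Zhang, which combines local averages with an iteration on residuals, we build both the bags and an estimator, called the constructive bag estimator (CBE). We prove that for $s$-smooth regression functions of $d$ variables, noise level $\sigma$ and arbitrary input distribution, the minimax risk has the exact order
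$$
(\sigma^2/m)^{\frac{2s}{2s+d}}+(k/m)^{\frac{2s}{d}}+(1+\sigma\sqrt k)/m .
$$
No logarithmic factor is lost for any $s$, $d$ or $k$. CBE fixes its bags before seeing any label, while the lower bound allows bags to be chosen sequentially and also holds for binary labels. At a fixed noise level, aggregation therefore preserves the optimal learning rate if and only if $k=\mathcal O(m^{2\min(s,d)/(2s+d)})$. We also show that the two standard strategies, random bags and sorted bags, are not rate-optimal.
\end{abstract}

\begin{IEEEkeywords}
Aggregated labels, learning from label proportions, local average, residual iteration, minimax rate
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Individual labels are often unavailable even when individual inputs are known. Advertising platforms report conversions only for large enough groups of users, and laboratories pool specimens before an assay. The learner then receives one sum of labels for each \emph{bag} of records. With binary labels, this is learning from label proportions \cite{Quadrianto}. Frequently the bags can be chosen, provided that they are disjoint and contain at least $k$ records each. Which bags are best, and how much accuracy is lost with the best ones?

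These questions have been answered only in special cases. For random bags there are kernel estimators \cite{Linton} and sample complexity bounds \cite{Li,Busa}. Chen et al.\ \cite{Chen} contrasted random bags with chosen ones, and showed that for additive models nothing is lost by grouping records that share feature values. Javanmard et al.\ \cite{PriorBoost} and Agarwal et al.\ \cite{Agarwal} posed the optimal bagging problem, and reduced it to clustering for particular estimators in linear and generalized linear models. In nonparametric regression, bags of neighboring inputs were analyzed by Wang et al.\ \cite{Wang} and, for group tests, by Delaigle and Hall \cite{Delaigle}, under regularity conditions on the input density. To our knowledge, the minimax risk over all choices of bags has remained unknown for smooth regression functions. This paper determines it up to constants.

\subsection{Motivations}

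Lin, Zeng and Zhang \cite{Lin} proposed to construct an estimator instead of training it. They average the labels over the cells of a partition. A local average saturates, in the sense that it cannot exploit high smoothness, so they go on to average the residuals over the same cells, add a correction, and repeat.

Aggregated labels are not considered in \cite{Lin}, but the scheme suits them. The average of a residual over a cell is the average of the labels minus a quantity that the learner can compute. Hence \emph{the whole iteration needs only one label sum per cell}.

Two obstacles remain when the input distribution is arbitrary. Firstly, the inputs in a region may be nearly degenerate, so that averages over prescribed cells do not determine a polynomial stably. We remove this obstacle by letting the iteration choose its own cells. We first run it on monomials, which requires no labels, and take each new average over the records where the current residual is largest.

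Secondly, a region may hold far fewer than $k$ records and still matter for the risk. Its records must share a bag with unrelated ones. We draw those at random from the records whose regression values can be estimated well, and remove their contribution by one more pass on the residuals.

\subsection{Contributions}

Our first contribution is the constructive bag estimator (CBE). It forms bags of size exactly $k$ from the inputs alone, is linear in the label sums, and takes $\mathcal O(m\log m)$ arithmetic operations.

The second is the minimax risk, jointly in the sample size, the bag size and the noise level, for every smoothness and dimension. It follows that choosing bags in the light of earlier sums cannot improve the rate. It also follows that the largest harmless bag size is not monotone in the smoothness.

The third is a comparison with existing strategies. Random bags and sorted bags both lose polynomial factors against CBE. We also determine the minimax risk when the input density is bounded below.

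\subsection{Outline}

Section \ref{sec:construction} constructs CBE. Section \ref{sec:theory} states the main result and relates it to earlier work, and Section \ref{sec:bench} gives three benchmarks. The proofs are in Section \ref{sec:proof}, and Section \ref{sec:conclusion} concludes.

\section{Construction of CBE}\label{sec:construction}

CBE has three ingredients: a residual iteration that selects groups of records, a dyadic partition that decides where to run it, and a device that turns groups into bags.

Let $\mathcal X=[0,1)^d$, and let $(x_i,y_i)_{i=1}^m$ be the records. Each record receives an independent uniform tag in $[0,1]$, used only to break ties. For a set $G$ of indices, write
$$
\av{g}{G}=\frac1{|G|}\sum_{i\in G}g(x_i).
$$
Given $s>0$, let $\mathcal P$ be the space of polynomials of degree at most $r=\lceil s\rceil-1$, and let $p_1,\dots,p_D$ be its monomial basis. A \emph{cube of level $l$} is a half-open dyadic cube in $\mathcal X$ of side $2^{-l}$.

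The construction has two integer parameters $J\ge0$ and $n\ge1$. With $h=2^{-J}$, we require that
\begin{equation}\label{eq:admissible}
k\text{ divides }n,\qquad 32Dn\le mh^d .
\end{equation}
The groups of level $l\in\{0,\dots,J\}$ will have size
\begin{equation}\label{eq:sizes}
n_l=\lceil n2^{-\gamma(J-l)}\rceil,\qquad \gamma=\max\{d,2s-d\}.
\end{equation}
Thus $n_J=n$ and $n_l\le n_{l+1}\le\lceil2^\gamma\rceil n_l$.

\subsection{Residual Iteration and Peeling}\label{sec:peel}

Let $Q$ be a cube of level $l$, and let $R$ be a set of at least $2Dn_l$ records with inputs in $Q$. We select disjoint groups $G_1,\dots,G_D\subset R$ and polynomials $\phi_1,\dots,\phi_D$. For a vector $z$ of group averages, they define $N_0z=0$ and
\begin{equation}\label{eq:iteration}
N_\nu z=N_{\nu-1}z+\bigl(z_\nu-\av{N_{\nu-1}z}{G_\nu}\bigr)\phi_\nu .
\end{equation}
We write $N_\nu[g]$ for the result when $z_\mu=\av{g}{G_\mu}$ for $\mu\le\nu$. The selection proceeds as follows, for $\nu=1,\dots,D$.

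(1) Compute the residual $q_\nu=p_\nu-N_{\nu-1}[p_\nu]$.

(2) Remove from $R$ the $2n_l$ remaining records with the largest values of $|q_\nu(x_i)|$.

(3) If $q_\nu\ge0$ at $n_l$ or more of these records, let $G_\nu$ consist of the $n_l$ such records with the smallest tags. Otherwise do the same with the records at which $q_\nu<0$.

(4) Put $\kappa_\nu=\av{q_\nu}{G_\nu}$ and $\phi_\nu=q_\nu/\kappa_\nu$, with $\phi_\nu=0$ if $\kappa_\nu=0$.

We call this procedure \emph{peeling}. The local fit of $Q$ is $N_Q=N_D$, and it will be used on the set
$$
\Omega_Q=\{x\in Q:\ |q_\nu(x)|\le|\kappa_\nu|,\ 1\le\nu\le D\}.
$$
Since $q_\nu$ has one sign on $G_\nu$, every record $i$ that remains after step $\nu$ satisfies
\begin{equation}\label{eq:pivot}
|q_\nu(x_i)|\le\min_{j\in G_\nu}|q_\nu(x_j)|\le|\kappa_\nu| .
\end{equation}
In particular, every record that survives peeling has its input in $\Omega_Q$.

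\subsection{Dyadic Partition and Landweber-type Iteration}\label{sec:tree}

Let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $Q$. By scaling and the equivalence of norms on $\mathcal P$, there is an integer $t\ge1$, depending only on $s$ and $d$, such that
\begin{equation}\label{eq:osc}
\sup_{x,x'\in Q'}|p(x)-p(x')|\le\tfrac12\|p\|_Q,\qquad p\in\mathcal P,
\end{equation}
whenever $Q'\subset Q$ lies $t$ levels below $Q$. Put $H_l=2Dt\,n_{l+t}$ for $l\le J-t$.

We visit cubes from coarse to fine, beginning with $Q=\mathcal X$ and $R_Q=\{1,\dots,m\}$. A visited cube $Q$ of level $l$, with its set $R_Q$ of records, has one of three types.
\begin{itemize}
\item It is \emph{light} if $|R_Q|<2Dn_l$. Its records are discarded and its subcubes are not visited.
\item It is \emph{full} if $l\le J-t$ and each of its subcubes of level $l+t$ holds at least $H_l$ records of $R_Q$. No record is removed.
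\item Otherwise it is \emph{peeled}, as in Section \ref{sec:peel}.
\end{itemize}
If $Q$ is not light and $l<J$, all its children are visited. Each child receives the surviving records that lie in it.

Let $Q$ be full, and let $Q'$ be one of its subcubes of level $l+t$. The $t-1$ cubes strictly between them remove at most $2D(t-1)n_{l+t}$ records. Hence $Q'$ is visited and is not light. By induction from level $J$ to level $0$, every visited cube that is not light contains a peeled cube, possibly itself. We can therefore fix in each $Q'$ a group $G(Q')$, and its size is at least $n_l$.

Let $\Pi_Q$ be the orthogonal projection onto $\mathcal P$ for $\|\cdot\|_Q$. Starting from $u_0=0$, iterate
\begin{equation}\label{eq:landweber}
u_{\nu+1}=u_\nu+\Pi_Q\sum_{Q'}\bigl(z_{G(Q')}-\av{u_\nu}{G(Q')}\bigr)\mathbf 1_{Q'} .
\end{equation}
The iteration converges, as shown in the proof of Lemma \ref{lem:local}. For a full cube we let $N_Qz$ be the limit, and put $\Omega_Q=Q$.

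\subsection{From Groups to Bags}\label{sec:bags}

Let $W$ be the set of records that survive level $J$. There are at most $2h^{-d}$ cubes of levels $0$ to $J$, and each removes or discards at most $2Dn$ records. By (\ref{eq:admissible}), $|W|\ge7m/8$.

A group $G$ of level $J$ is cut into $n/k$ bags. Their sums give the average $z_G$ of its labels. Each $i\in W$ has $x_i\in\Omega_Q$ for a peeled cube $Q$ of level $J$, so we can compute the pilot value $\tilde y_i=(N_Qz)(x_i)$.

For a group $G$ of lower level, let $a\in\{0,\dots,k-1\}$ be such that $k$ divides $|G|+a$. Draw from $W$ a set $F_G$ of $a$ records and a set $F'_G$ of $k$ records. All these sets are drawn uniformly without replacement. This is possible because at most $4Dkh^{-d}\le m/8$ records are needed in total. We cut $G\cup F_G$ into bags of size $k$, and use $F'_G$ as one more bag. The average over $G$ is estimated by
\begin{align}
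z_G=\frac1{|G|}\Bigl(&\sum_{i\in G\cup F_G}y_i-\sum_{i\in F_G}\tilde y_i\nonumber\\
&-\frac ak\sum_{i\in F'_G}(y_i-\tilde y_i)\Bigr).\label{eq:corrected}
\end{align}
The labels enter (\ref{eq:corrected}) only through bag sums.

\subsection{Summary of CBE}

The \emph{depth} $\ell(x)$ of a point $x\in\mathcal X$ is the largest level of a full or peeled cube $Q$ with $x\in\Omega_Q$. If there is no such cube, we put $\ell(x)=-1$. The procedure is collected in Algorithm \ref{alg:cbe}.

\begin{algorithm}[t]
\caption{CBE}\label{alg:cbe}
\begin{algorithmic}
\STATE {\bf Step 1 (Input)}: Take the inputs $x_1,\dots,x_m$ and parameters satisfying (\ref{eq:admissible}).
\STATE {\bf Step 2 (Grouping)}: Visit the cubes as in Section \ref{sec:tree}, and peel those that are neither light nor full.
\STATE {\bf Step 3 (Bagging)}: Form the bags of Section \ref{sec:bags} and request all their label sums.
\STATE {\bf Step 4 (Pilot)}: Compute $z_G$ for the groups of level $J$, and then $\tilde y_i$ for $i\in W$.
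\STATE {\bf Step 5 (Correction)}: Compute the other $z_G$ by (\ref{eq:corrected}).
\STATE {\bf Step 6 (Output)}: Put $\hat f(x)=(N_Qz)(x)$, where $Q$ is the cube of level $\ell(x)$ containing $x$. Put $\hat f(x)=0$ if $\ell(x)=-1$.
\end{algorithmic}
\end{algorithm}

With linear-time selection, each level of Step 2 takes $\mathcal O(m)$ operations, and there are $\mathcal O(\log m)$ levels. The limit in (\ref{eq:landweber}) solves a $D\times D$ linear system. The total cost is thus $\mathcal O(m\log m)$ for fixed $s$ and $d$. If the bags must cover all records, the unused records can be put into one large bag whose sum is ignored.

\section{Theoretical Behavior}\label{sec:theory}

This section compares CBE with every other way of choosing bags and estimating from them.

\subsection{Assumptions and Main Result}

The records are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbf R$. Let $\rho_X$ be the input distribution, $f_\rho(x)=\E[y\,|\,x]$ the regression function, and $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$. Let $\mathcal F^s$ be the set of functions whose partial derivatives of orders $0$ to $r$ are bounded by $1$, and whose derivatives of order $r$ are H\"older continuous with exponent $s-r$ and constant $1$.

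\begin{assumption}\label{as:smooth}
The regression function belongs to $\mathcal F^s$.
\end{assumption}

\begin{assumption}\label{as:noise}
$\mathrm{Var}(y\,|\,x)\le\sigma^2$ almost surely.
\end{assumption}

Let $\mathcal M_\sigma$ be the set of all $\rho$ satisfying both assumptions. No condition is placed on $\rho_X$. Let $\mathcal M_{\rm bin}\subset\mathcal M_{1/2}$ be the subset for which $y\in\{0,1\}$.

A \emph{$k$-scheme} sees all inputs and may randomize. It chooses disjoint bags $B_1,B_2,\dots\subset\{1,\dots,m\}$, each of size at least $k$, and receives the sum of the labels in each. A bag may depend on the sums received earlier. Finally the scheme outputs a function $\hat f$. Define
$$
e_{m,k}(\mathcal M)=\inf_{k\text{-schemes}}\ \sup_{\rho\in\mathcal M}\E\|\hat f-f_\rho\|_\rho^2
$$
and
\begin{equation}\label{eq:rate}
\Psi_\sigma=\Bigl(\frac{\sigma^2}m\Bigr)^{\frac{2s}{2s+d}}+\Bigl(\frac km\Bigr)^{\frac{2s}d}+\frac{1+\sigma\sqrt k}{m}.
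\end{equation}
For CBE, we take $J$ to be the largest integer for which $h=2^{-J}$ satisfies the inequality below, and then define $n$:
\begin{equation}\label{eq:tuning}
h^{2s}\ge(32D)^{\frac{2s}d}\Psi_\sigma,\qquad n=k\Bigl\lfloor\frac{mh^d}{32Dk}\Bigr\rfloor .
\end{equation}
If $J<0$, CBE outputs $\hat f=0$.

\begin{theorem}\label{thm:main}
Let $s>0$ and $d\ge1$. There are constants $c,C>0$, depending only on $s$ and $d$, such that for all $1\le k\le m$ and $0\le\sigma\le\sqrt m$,
\begin{align}
c\,\Psi_\sigma&\le e_{m,k}(\mathcal M_\sigma)\le C\,\Psi_\sigma,\label{eq:main}\\
c\,\Psi_{1/2}&\le e_{m,k}(\mathcal M_{\rm bin})\le C\,\Psi_{1/2}.\label{eq:binary}
\end{align}
The upper bounds are attained by CBE with the parameters (\ref{eq:tuning}).
\end{theorem}

With individual labels and a fixed noise level, the optimal rate is $m^{-2s/(2s+d)}$ \cite{Stone,Gyorfi}. Comparing it with the last two terms of (\ref{eq:rate}) gives the following threshold.

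\begin{corollary}\label{cor:free}
For fixed $\sigma>0$, and for binary labels, bags of size $k=k(m)$ allow the rate $m^{-2s/(2s+d)}$ if and only if
$$
k=\mathcal O\bigl(m^{2\min(s,d)/(2s+d)}\bigr).
$$
\end{corollary}

\subsection{Remarks and Comparisons}

The three terms of (\ref{eq:rate}) have different causes. The first is the usual cost of noise. The second reflects that at most $m/k$ numbers are disclosed. The third comes from rare inputs: about $\sigma\sqrt k$ isolated records can be hidden by the noise of the other records in their bags.

At a fixed positive noise level, the third term does not affect the order when $s\le d$. When $s>d$, it dominates in the range
$$
m^{\frac{2d}{2s+d}}\le k\le m^{\frac{4s-2d}{4s-d}} .
$$
The threshold of Corollary \ref{cor:free} therefore rises with $s$ up to $m^{2/3}$ at $s=d$, and then falls.

The results of \cite{Chen,PriorBoost,Agarwal} concern special models, and those of \cite{Linton,Li,Busa,Wang,Delaigle} concern prescribed kinds of bags. Theorem \ref{thm:main} optimizes over the bags and the estimator together. Its lower bound covers sequential rules of the kind proposed in \cite{PriorBoost}, so on $\mathcal M_\sigma$ such rules gain at most a constant factor.

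For $k=1$ and regular inputs, the first two terms of (\ref{eq:rate}) are known. See \cite{DeVore} for the dependence on $\sigma$ on grids, and \cite{Krieg} for noise-free uniform samples.

Several tools are borrowed. The combination of local averages with residual corrections is taken from \cite{Lin}, although no theorem of that paper is used. Our corrections are polynomials, because a step-function fit on fixed cells is a projection and gains nothing from repetition. Iterations like (\ref{eq:landweber}) are classical in irregular sampling \cite{Groechenig}. Selecting a functional where the residual is largest, and the resulting stability constant $2^D$, come from empirical interpolation \cite{Barrault,Maday}. Our leave-one-out argument is the one used for stable sample compression \cite{Bousquet}. The use of Gaussian measures against adaptive linear measurements follows \cite{Heinrich}.

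\section{Benchmarks}\label{sec:bench}

We now compare CBE with the two standard bagging strategies, and with the best possible performance for regular inputs. The comparisons are analytical, and we report no simulations.

\subsection{Random Bags}

\begin{proposition}\label{prop:random}
If the bags are chosen independently of the data, then every estimator satisfies
$$
\sup_{\rho\in\mathcal M_1}\E\|\hat f-f_\rho\|_\rho^2\ge c\,(k/m)^{\frac{2s}{2s+d}} .
$$
\end{proposition}

A random bag is thus worth no more than a single record. Random bags preserve the optimal rate only if $k$ is bounded.

\subsection{Sorted Bags}

For $d=1$, the usual alternative is to sort the inputs and partition them into consecutive blocks.

\begin{proposition}\label{prop:sorted}
Let $d=1$. If the bags partition the sorted inputs into consecutive blocks of size at least $k$, then every estimator satisfies
$$
\sup_{\rho\in\mathcal M_1}\E\|\hat f-f_\rho\|_\rho^2\ge c\,k/m .
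$$
\end{proposition}

For example, let $s=d=1$ and $k\asymp m^{2/3}$. The worst-case risk is at least of order $m^{-2/9}$ for random bags and $m^{-1/3}$ for sorted bags. CBE attains $m^{-2/3}$, the optimal rate for individual labels.

\subsection{Regular Inputs}

\begin{proposition}\label{prop:regular}
Fix $0<c_0\le1$, and let $\mathcal M'_\sigma\subset\mathcal M_\sigma$ consist of the distributions whose input density is at least $c_0$ on $\mathcal X$. For $1\le k\le m$ and $0\le\sigma\le\sqrt m$, the risk $e_{m,k}(\mathcal M'_\sigma)$ is of order
$$
\Psi'_\sigma=(\sigma^2/m)^{\frac{2s}{2s+d}}+(k/m)^{\frac{2s}d},
$$
with constants depending only on $s$, $d$ and $c_0$.
\end{proposition}

Hence the last term of (\ref{eq:rate}) is exactly the price of assuming nothing about the inputs.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $f=f_\rho$. The letters $c$ and $C$ denote positive constants that depend only on $s$ and $d$. We refer to the inputs together with their tags as the \emph{design}. The types of the cubes, the groups, the set $W$ and the depth are all functions of the design. Sections \ref{sec:approx} to \ref{sec:depth} use only the condition (\ref{eq:admissible}).

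\subsection{Bounding Approximation Error}\label{sec:approx}

\begin{lemma}\label{lem:local}
Let $Q$ be a full or peeled cube of level $l$. For every $z$ and every $x\in\Omega_Q$,
$$
|(N_Qz)(x)-f(x)|\le C\Bigl(2^{-ls}+\max_G|z_G-\av fG|\Bigr).
$$
The maximum runs over the groups used by $N_Q$, of which there are at most $\max\{D,2^{td}\}$.
\end{lemma}

\begin{IEEEproof}
The map $N_Q$ is linear. We show that on $\Omega_Q$,
\begin{equation}\label{eq:stable}
|N_Qz|\le C\max_G|z_G|,\qquad N_Q[p]=p\quad(p\in\mathcal P).
\end{equation}

Suppose that $Q$ is peeled. By (\ref{eq:iteration}), $N_Qz=\sum_\nu b_\nu\phi_\nu$, where
$$
b_\nu=z_\nu-\sum_{\mu<\nu}b_\mu\av{\phi_\mu}{G_\nu}.
$$
By (\ref{eq:pivot}), $|\av{\phi_\mu}{G_\nu}|\le1$ for $\mu<\nu$. Induction gives $|b_\nu|\le2^{\nu-1}\max_\mu|z_\mu|$. Since $|\phi_\nu|\le1$ on $\Omega_Q$, the first part of (\ref{eq:stable}) holds with $C=2^D$.

Now apply the iteration to $p_\nu$. After $\nu-1$ steps the residual is $q_\nu$. If $\kappa_\nu\ne0$, step $\nu$ adds $\kappa_\nu\phi_\nu=q_\nu$, so the residual becomes zero and stays zero. If $\kappa_\nu=0$, then $q_\nu$ vanishes on all later groups by (\ref{eq:pivot}), so nothing more is added. The final residual is then $q_\nu$, which vanishes on $\Omega_Q$. This proves the second part of (\ref{eq:stable}).

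Suppose that $Q$ is full. For $p\in\mathcal P$, put
$$
Tp=\Pi_Q\sum_{Q'}\av p{G(Q')}\mathbf 1_{Q'} .
$$
By (\ref{eq:osc}), $\|p-Tp\|_Q\le\frac12\|p\|_Q$. Hence $\|T^{-1}\|\le2$, and (\ref{eq:landweber}) converges to
$$
N_Qz=T^{-1}\Pi_Q\sum_{Q'}z_{G(Q')}\mathbf 1_{Q'} .
$$
Thus $N_Q[p]=p$ and $\|N_Qz\|_Q\le2\max_G|z_G|$. The equivalence of norms on $\mathcal P$ gives (\ref{eq:stable}).

By Taylor's theorem, some $p\in\mathcal P$ satisfies $|f-p|\le C2^{-ls}$ on $Q$. All groups used by $N_Q$ lie in $Q$. The lemma follows on applying (\ref{eq:stable}) to the vector $(z_G-\av pG)_G$.
\end{IEEEproof}

\subsection{Bounding Sample Error}\label{sec:sample}

For $0\le l\le J$, define
\begin{equation}\label{eq:Delta}
\Delta_l=2^{-2ls}+\frac{\sigma^2}{n_l}+\frac{k(\sigma^2+h^{2s})}{n_l^2},
\end{equation}
and put $\Delta_{-1}=\Delta_0\ge1$. By (\ref{eq:sizes}),
\begin{equation}\label{eq:doubling}
\Delta_l\le\Delta_{l-1}\le C\Delta_l .
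\end{equation}

\begin{lemma}\label{lem:pointwise}
For every $x\in\mathcal X$,
$$
\E\bigl[(\hat f(x)-f(x))^2\,\big|\,\text{design}\bigr]\le C\Delta_{\ell(x)} .
$$
\end{lemma}

\begin{IEEEproof}
All expectations in this proof are conditional on the design. The variables $\varepsilon_i=y_i-f(x_i)$ are then independent and centered, with variance at most $\sigma^2$. For a group of level $J$ we obtain $\E(z_G-\av fG)^2\le\sigma^2/n$. By Lemma \ref{lem:local}, the residuals $e_i=y_i-\tilde y_i$ satisfy
\begin{equation}\label{eq:pilot}
\E e_i^2\le C(\sigma^2+h^{2s}),\qquad i\in W .
\end{equation}

For a group of lower level, (\ref{eq:corrected}) gives
$$
z_G-\av fG=\frac1{|G|}\sum_{i\in G}\varepsilon_i+\frac1{|G|}\sum_{i\in W}w_ie_i .
$$
Here $w_i=1$ on $F_G$, $w_i=-a/k$ on $F'_G$, and $w_i=0$ elsewhere. The vector $w$ is exchangeable and independent of $(e_i)_{i\in W}$. Moreover $\sum w_i=0$, and $S:=\sum w_i^2=a+a^2/k\le2k$. Therefore $\E w_i^2=S/|W|$, and $\E w_iw_j=-S/(|W|(|W|-1))$ for $i\ne j$. Averaging over $w$ alone,
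\begin{align*}
\E_w\Bigl(\sum w_ie_i\Bigr)^2
&=\frac{S}{|W|-1}\Bigl(\sum e_i^2-\frac{(\sum e_i)^2}{|W|}\Bigr)\\
&\le\frac{4k}{|W|}\sum e_i^2 .
\end{align*}
Together with (\ref{eq:pilot}), this shows that every group satisfies
$$
\E(z_G-\av fG)^2\le C\Bigl(\frac{\sigma^2}{|G|}+\frac{k(\sigma^2+h^{2s})}{|G|^2}\Bigr).
$$
A cube of level $l$ uses a bounded number of groups, each of size at least $n_l$. Lemma \ref{lem:local} now gives the claim when $\ell(x)\ge0$. When $\ell(x)=-1$, the claim follows from $|f|\le1$.
\end{IEEEproof}

\subsection{Bounding the Depth of a New Input}\label{sec:depth}

Let $x_{m+1}$ be a new input, with its own tag. By Lemma \ref{lem:pointwise}, the risk is at most $C\,\E\Delta_{\ell(x_{m+1})}$.

\begin{lemma}\label{lem:depth}
For every input distribution,
$$
\E\Delta_{\ell(x_{m+1})}\le\Delta_J+\frac Cm\max_{0\le l\le J}2^{ld}n_l\Delta_l .
$$
\end{lemma}

\begin{IEEEproof}
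Keep $J$ and $n$ fixed. For $1\le i\le m+1$, run the grouping of Section \ref{sec:tree} on all records except $i$, and let $\ell_i$ be the resulting depth of $x_i$. The depth does not depend on the order of the records. By exchangeability,
\begin{equation}\label{eq:loo}
\E\Delta_{\ell(x_{m+1})}=\frac1{m+1}\,\E\sum_{i=1}^{m+1}\Delta_{\ell_i}.
\end{equation}
We bound the sum for an arbitrary design, using one more run of the grouping, on all $m+1$ records. In that run, call $i\in R_Q$ \emph{critical} for a cube $Q$ of level $l$ in any of three cases:
\begin{itemize}
\item $Q$ is light;
\item $Q$ is peeled and removes $i$;
\item $Q$ is full, and the subcube of level $l+t$ containing $x_i$ holds exactly $H_l$ records of $R_Q$.
\end{itemize}
The number of critical records for $Q$ is at most $2Dn_l$ in the first two cases and at most $2^{td}H_l$ in the third. In all cases it is at most $Cn_l$.

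Suppose that $i\in R_Q$ is not critical for $Q$, and that the run without $i$ reaches $Q$ with the set $R_Q\setminus\{i\}$. If $Q$ was full, it is still full, and $x_i\in Q=\Omega_Q$. If $Q$ was peeled, then $|R_Q|\ge2Dn_l+1$ because $i$ survived, so $Q$ does not become light. Deleting a record cannot make it full. Hence it is still peeled. Since $i$ was never removed, each peeling step makes the same choices as before, and (\ref{eq:pivot}) gives $x_i\in\Omega_Q$. In both cases the children receive the same records as before, apart from $i$.

By induction on the level, $\ell_i\ge l-1$ if $i$ is first critical at level $l$, and $\ell_i=J$ if $i$ is never critical. Let $\mathcal K$ be the set of cubes that have a critical record, and let $l(Q)$ be the level of $Q$. By (\ref{eq:doubling}),
\begin{equation}\label{eq:sum}
\sum_i\Delta_{\ell_i}\le(m+1)\Delta_J+C\sum_{Q\in\mathcal K}n_{l(Q)}\Delta_{l(Q)} .
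\end{equation}
In view of (\ref{eq:loo}) and (\ref{eq:sum}), it remains to prove the packing bound
\begin{equation}\label{eq:packing}
\sum_{Q\in\mathcal K}2^{-l(Q)d}\le C .
\end{equation}

The cubes of level greater than $J-2t$ contribute at most $2t$ to this sum. Let $Q\in\mathcal K$ have level $l\le J-2t$. We claim that $Q$ contains a light cube at most $2t$ levels below it.

This is clear if $Q$ is light. Otherwise $Q$ is peeled, or is full and has a critical record. In either case some subcube of level $l+t$ holds at most $H_l$ records of $R_Q$. Since $2^{td}>t$, that subcube contains a cube $Q''$ of level $l+2t$ holding at most
$$
2^{-td}H_l<2Dn_{l+2t}
$$
records of $R_Q$. If $Q''$ is visited, it is light. If it is not visited, some cube between $Q$ and $Q''$ is light. This proves the claim.

Assign each such $Q$ to a light cube provided by the claim. A light cube is assigned at most $2t+1$ cubes, each having at most $2^{2td}$ times its volume. The light cubes are disjoint, so their volumes sum to at most $1$. This proves (\ref{eq:packing}).
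\end{IEEEproof}

\subsection{Proof of the Upper Bounds}

If $J<0$, then $\Psi_\sigma\ge c$, while the zero estimator has risk at most $1$. Let $J\ge0$. By (\ref{eq:tuning}), $h^{2s}\le C\Psi_\sigma$ and
\begin{equation}\label{eq:three}
\begin{gathered}
mh^d\ge32Dk,\qquad mh^{2s+d}\ge\sigma^2,\\
mh^{2s}\ge1+\sigma\sqrt k .
\end{gathered}
\end{equation}
In particular, (\ref{eq:admissible}) holds and $n\ge mh^d/(64D)$. We claim that
\begin{equation}\label{eq:budget}
2^{ld}n_l\Delta_l\le Cmh^{2s},\qquad0\le l\le J .
\end{equation}
Put $v=2^{J-l}\in[1,1/h]$, so that $2^{-l}=hv$. We treat the terms of (\ref{eq:Delta}) in turn.

Since $n_l\le nv^{-\gamma}+1$ and $\gamma\ge2s-d$,
$$
2^{l(d-2s)}n_l\le nh^{2s-d}+\max\{1,h^{2s-d}\}\le2mh^{2s}.
$$
Next, (\ref{eq:three}) gives $2^{ld}\sigma^2\le h^{-d}\sigma^2\le mh^{2s}$, and also
$$
2^{ld}kh^{2s}/n_l\le kh^{2s-d}\le mh^{2s}.
$$
Finally, since $\gamma\ge d$,
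$$
\frac{2^{ld}k\sigma^2}{n_l}\le\frac{k\sigma^2v^{\gamma-d}}{nh^d}\le\frac{Ck\sigma^2}{mh^{d+\gamma}} .
$$
This is at most $Cmh^{2s}$ provided that $k\sigma^2\le m^2h^{2s+d+\gamma}$. If $\gamma=d$, that inequality follows by multiplying the first two inequalities in (\ref{eq:three}). If $\gamma=2s-d$, it follows by squaring the third. This proves (\ref{eq:budget}).

The case $l=J$ of (\ref{eq:budget}) gives $\Delta_J\le Ch^{2s}$. Lemmas \ref{lem:pointwise} and \ref{lem:depth} now yield
$$
\E\|\hat f-f\|_\rho^2\le Ch^{2s}\le C\Psi_\sigma .
$$
Since $\mathcal M_{\rm bin}\subset\mathcal M_{1/2}$, both upper bounds follow.

\subsection{Proof of the Lower Bounds}

It suffices to bound the risk below by each term of (\ref{eq:rate}) separately. For (\ref{eq:main}) we use Gaussian noise of variance $\sigma^2$. For (\ref{eq:binary}) we use Bernoulli labels and put $\sigma=1/2$. Because bags are disjoint, the labels in a new bag are independent of the earlier sums, given the inputs, the regression function and the choice of that bag.

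For the first two terms, let $\rho_X$ be uniform. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $\int\psi=0$. For an integer $L\ge1$, put $K=L^d$ and
$$
\psi_j(x)=c_1L^{-s}\psi(Lx-j),\quad j\in\{0,\dots,L-1\}^d .
$$
For $\theta\in[-1,1]^K$, let $f_\theta=\frac12+\sum_j\theta_j\psi_j$. If $c_1$ is small enough, then $f_\theta\in\mathcal F^s$ and $\frac14\le f_\theta\le\frac34$. Projecting $\hat f-\frac12$ onto the orthogonal functions $\psi_j$ gives an estimator $\hat\theta$ with
\begin{equation}\label{eq:reduction}
\|\hat f-f_\theta\|_\rho^2\ge cL^{-2s}\,|\hat\theta-\theta|^2/K .
\end{equation}

\emph{The first term.} Assume $\sigma>0$ and disclose all individual labels. Consider two vectors in $\{-1,1\}^K$ that differ in one coordinate. In either label model, the Kullback--Leibler divergence between the corresponding laws of the data is at most $CmL^{-2s-d}/\sigma^2$. This is bounded for $L=\lceil(m/\sigma^2)^{1/(2s+d)}\rceil$.

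Assouad's lemma \cite[Th.~2.12]{Tsybakov} states that if all these divergences are at most $\alpha$, then $\max_\theta\E|\hat\theta-\theta|^2\ge c(\alpha)K$ with $c(\alpha)>0$. By (\ref{eq:reduction}) and $\sigma^2\le m$, the risk is at least $c(\sigma^2/m)^{2s/(2s+d)}$.

\emph{The second term.} We use the following lemma.

\begin{lemma}\label{lem:linear}
Let $\theta$ be uniform on $[-1,1]^K$. Suppose that $\hat\theta$ is computed from at most $K/2$ sequentially chosen affine functionals of $\theta$, and from randomness independent of $\theta$. Then for $0<\delta<1$,
$$
\Prob\{|\hat\theta-\theta|^2\le\delta K\}\le(6\delta^{1/4})^K .
$$
\end{lemma}

\begin{IEEEproof}
Condition on the extra randomness, and suppose first that $\theta$ is standard Gaussian. By induction on the number of measurements, its conditional law given the observations is a Gaussian with identity covariance on an affine subspace of dimension at least $K/2$. For a standard normal $\xi$ and any real $b$, we have $\E e^{-(\xi-b)^2/\delta}\le(1+2/\delta)^{-1/2}\le\delta^{1/2}$. Hence $\E e^{-|\hat\theta-\theta|^2/\delta}\le\delta^{K/4}$, and Markov's inequality bounds the probability by $(e\delta^{1/4})^K$.

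The uniform density is at most $(\sqrt{2\pi e}/2)^K$ times the Gaussian density. Since $e\sqrt{2\pi e}/2<6$, the lemma follows.
\end{IEEEproof}

Take $L=\lceil(2m/k)^{1/d}\rceil$, so that a $k$-scheme uses at most $K/2$ bags. Let $\theta$ be uniform on $[-1,1]^K$. Given the inputs, $\lambda_B=\sum_{i\in B}f_\theta(x_i)$ is an affine functional of $\theta$. With Gaussian noise, the sum over $B$ is $\lambda_B$ plus noise variables that are independent of $\theta$, so Lemma \ref{lem:linear} applies.

For binary labels we use a theorem of D\"umbgen and Wellner \cite{Duembgen}. It states that the probability mass function of a sum of independent Bernoulli variables, with parameters at most $p_*<1$, is everywhere at most $(1-p_*)^{-1}$ times that of the Poisson law with the same mean.

Here $p_*=3/4$. Given $\theta$, the inputs and the randomness of the scheme, every sequence of answers therefore has probability at most $4^{K/2}$ times its probability when each bag $B$ returns a Poisson variable of mean $\lambda_B$. We let the scheme stop and output zero after an impossible answer. A Poisson answer can be generated from $\lambda_B$ and an independent uniform variable, so Lemma \ref{lem:linear} applies to this second experiment.

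In both label models we conclude that
$$
\Prob\{|\hat\theta-\theta|^2\le\delta K\}\le(12\delta^{1/4})^K\le\tfrac12
$$
for $\delta=24^{-4}$. By (\ref{eq:reduction}), the risk is at least $cL^{-2s}\ge c(k/m)^{2s/d}$.

\emph{The third term.} Fix distinct points $\zeta_1,\zeta_2\in\mathcal X$. Let $\rho_X$ give them the masses $\eta$ and $1-\eta$, where
$$
\eta=\frac{1+\sigma\sqrt k}{4m}\le\frac12 .
$$
Let $f_0\equiv\frac12$. Choose $f_1\in\mathcal F^s$ with values in $[\frac14,\frac34]$ such that $f_1(\zeta_1)=\frac12+\beta$ and $f_1(\zeta_2)=\frac12$, where $\beta\in(0,\frac14]$ is a constant.

Let $V$ be the number of inputs equal to $\zeta_1$. By Markov's inequality, $V<(1+\sigma\sqrt k)/2$ with probability at least $\frac12$. Since $V$ is an integer, this event implies $V\le\sigma\sqrt k$. Condition on such inputs and on the randomness of the scheme. If $V=0$, the two hypotheses give the same observations, so we may assume $\sigma>0$.

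Consider a bag of size $b\ge k$ with $v$ inputs at $\zeta_1$. We claim that the divergence of its sum under $f_1$ from its sum under $f_0$ is at most
\begin{equation}\label{eq:kl}
\beta^2v^2/(\sigma^2k).
\end{equation}
For Gaussian noise the divergence equals $\beta^2v^2/(2\sigma^2b)$.

For binary labels, put $\xi_i=2y_i-1$. The likelihood ratio of the individual labels is $\prod(1+2\beta\xi_i)$, taken over the $v$ records at $\zeta_1$. The likelihood ratio of the sum is the average of this product over all permutations of the bag, namely
$$
\sum_{j=0}^v(2\beta)^j\binom vj\binom bj^{-1}S_j(\xi),
$$
where $S_j$ is the $j$th elementary symmetric polynomial in $b$ variables. Under $f_0$ the $S_j(\xi)$ are orthogonal, with $\E S_j^2=\binom bj$. The second moment of the ratio is therefore
$$
\sum_{j=0}^v(2\beta)^{2j}\frac{\binom vj^2}{\binom bj}\le\sum_{j\ge0}\frac{(4\beta^2v^2/b)^j}{j!}=e^{4\beta^2v^2/b}.
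$$
By Jensen's inequality, the divergence is at most the logarithm of this moment. This proves (\ref{eq:kl}) with $\sigma=1/2$.

Along any sequence of disjoint bags, the numbers $v$ sum to at most $V$. By the chain rule and (\ref{eq:kl}), the divergence for the whole sequence of answers is at most $\beta^2V^2/(\sigma^2k)\le1/16$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Averaged over the two hypotheses, the error at $\zeta_1$ is thus at least $\beta/2$ with conditional probability at least $3/8$. The risk is at least $c\eta$, which completes the proof of Theorem \ref{thm:main}.

\subsection{Proofs of the Propositions}

\begin{IEEEproof}[Proof of Proposition \ref{prop:random}]
Use uniform inputs, the functions $f_\theta$ with $\theta\in\{-1,1\}^K$, and standard Gaussian noise. Condition on the bags. The inputs remain independent and uniform, and $\int\psi_j=0$. Changing the coordinate $j$ therefore gives the divergence
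$$
\sum_B\frac2{|B|}\,\E\Bigl(\sum_{i\in B}\psi_j(x_i)\Bigr)^2\le\frac{Cm}kL^{-2s-d}.
$$
Apply Assouad's lemma with $L=\lceil(m/k)^{1/(2s+d)}\rceil$, and then (\ref{eq:reduction}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:sorted}]
Give three fixed points $\zeta_1<\zeta_2<\zeta_3$ the masses $\eta$, $\eta$ and $1-2\eta$, where $\eta=k/(4m)$. Use standard Gaussian noise. Let the regression function take the values $\beta\theta_1$, $\beta\theta_2$ and $0$ at these points, where $\beta>0$ is a small constant and $\theta$ is uniform on $[-1,1]^2$.

With probability at least $\frac12$, at most $k$ inputs lie in $\{\zeta_1,\zeta_2\}$. They then all belong to the first bag, so the observations depend on $\theta$ through a single linear functional. Lemma \ref{lem:linear} with $K=2$ shows that the risk is at least $c\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:regular}]
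The first two lower bounds above use uniform inputs, so they apply here. For the upper bound, let constants depend on $c_0$, and put $A=\max\{32D,4Dt/c_0\}$. Choose $J$ and $n$ by (\ref{eq:tuning}), with $A$ in place of $32D$ and $\Psi'_\sigma$ in place of $\Psi_\sigma$. If $J<t$, then $\Psi'_\sigma\ge c$ and the zero estimator suffices.

Otherwise (\ref{eq:admissible}) holds. Since $k\le n$, $n\ge cmh^d$ and $\sigma^2\le mh^{2s+d}$, we have $\Delta_J\le Ch^{2s}\le C\Psi'_\sigma$. Moreover, for $l\le J-t$, the expected number of inputs in a cube of level $l+t$ is at least
$$
c_0m2^{-(l+t)d}\ge c_0mh^d\ge2H_l .
$$

Fix $x$ and $l\le J-t$. Suppose that, for each cube of level at most $l$ containing $x$, all subcubes $t$ levels below it hold at least half their expected numbers of inputs. By induction these cubes containing $x$ are all full, so $\ell(x)\ge l$. The Chernoff bound and $mh^d\ge1$ give
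\begin{align*}
\Prob\{\ell(x)<l\}&\le\sum_{j=0}^l2^{td}\exp\bigl(-c_0m2^{-(j+t)d}/8\bigr)\\
&\le C\exp\bigl(-c2^{(J-l)d}\bigr).
\end{align*}
By (\ref{eq:doubling}), $\Delta_{l-1}\le C^{J-l+1}\Delta_J$. Therefore
$$
\E\Delta_{\ell(x)}\le\Delta_{J-t}+\sum_{l=0}^{J-t}\Delta_{l-1}\Prob\{\ell(x)<l\}\le C\Delta_J ,
$$
and Lemma \ref{lem:pointwise} completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax risk of learning a smooth regression function from label sums over freely chosen bags, for real and for binary labels. An iteration on locally averaged residuals needs only label sums, and running it on monomials shows where those sums should be taken. At a fixed noise level, bags of up to $m^{2\min(s,d)/(2s+d)}$ records cost only a constant factor, and no scheme can afford bags of larger order.

Two limitations remain. CBE uses $s$ and $\sigma$ to set its group sizes, and we do not know whether a single system of bags is rate-optimal for all their values at once. Our constants also grow quickly with $s$ and $d$, and we have not tried to optimize them.

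\end{document}
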